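\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Beyond Osgood's Condition: Minimal Barrier Functions\\ of Prescribed Smoothness and Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inequality $L_fh\ge-\mu(h)$ certifies invariance of $\{h\ge0\}$ when $\mu$ is a minimal function in the sense of Konda, Ames and Coogan, which for continuous $\mu\ge0$ means Osgood's condition. This paper shows that strictly more comparison functions are sound if the data are smoother, or if solutions are unique and $|h|$ is bounded below by a power of the distance to the set. For $h$ of class $C^1$, $C^{k,\alpha}$ or $C^\infty$, with $f$ one derivative less smooth, and for every prescribed lower growth rate of $h$, we give explicit necessary and sufficient conditions on $\mu$ for the inequality, imposed outside the set, to imply invariance for all such data. The function $\mu$ need not be continuous or measurable, and uniqueness of solutions is assumed only when a growth bound is. Under uniqueness and compactness assumptions, the enlarged test is also necessary for invariance when $h$ is $C^m$ and vanishes to exact order $m$ at the set.
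\end{abstract}

\section{Introduction}

A safety specification for a system $\dot x=f(x)$ is commonly verified by showing that a set $\S=\{x:h(x)\ge0\}$ is \emph{positively invariant}, and the usual certificate is a differential inequality $L_fh\ge-\mu(h)$. The larger the comparison function $\mu$ is allowed to be, the more systems pass this test and the more inputs remain available to a controller. Konda, Ames and Coogan \cite{KAC} determined the continuous functions $\mu$ for which the test is sound for every continuous $f$ and every $C^1$ function $h$. Apart from sign conditions, their \emph{minimal functions} are those that satisfy Osgood's condition $\int_0 du/\mu(-u)=\infty$. Usually much more is known about $f$ and $h$, which raises the question: {\it Which comparison functions become sound when this knowledge is used?}

The main result of this paper answers the question for two kinds of knowledge: the smoothness $r\in[1,\infty]$ of the data, and, when solutions are unique, a lower bound $-h\ge\psi(c\dist(\cdot,\S))$ outside $\S$. For instance, let $1<r<\infty$, $\psi(s)=O(s^r)$ and $\mu\ge0$. Then $\mu$ is sound for all such data if and only if
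\[
\int_0^\eps\frac{du}{\omega_r(u)}=\infty\ \text{ for all }\eps>0
\qquad\text{or}\qquad
\limsup_{s\downarrow0}\frac1s\int_0^{\psi(s)}\frac{du}{\omega_r(u)}=\infty ,
\]
where $\omega_r$ is the lower H\"older envelope of $u\mapsto\mu(-u)$ with exponent $1-1/r$, defined in \eqref{eq:env}. All other pairs $(r,\psi)$ are characterized as well. The two main theorems of \cite{KAC} correspond to $r=1$, $\psi\equiv0$ and continuous $\mu$. One practical consequence is that if solutions are unique and $-h\ge c\dist(\cdot,\S)^\ell$ near $\S$ on its complement, then every $\mu(w)=o(|w|^{1-1/\ell})$ is sound, and the exponent is sharp.

Conditions for invariance go back to Nagumo's tangency condition \cite{Nagumo,Aubin}. When solutions are unique and $0$ is a regular value of $h$, it reduces to the boundary test $L_fh\ge0$ on $\{h=0\}$ that underlies barrier certificates \cite{PJ}. Inequalities that also hold away from the boundary have been used with uniqueness functions \cite{Redheffer,MS1}, with extended class $\mathcal K$ functions \cite{AXGT}, and with minimal functions \cite{KAC}. Osgood's criterion \cite{Osgood} itself has sharp versions for discontinuous scalar equations \cite{Fjordholm}.

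Later work carries minimal functions over to differential inclusions and Lipschitz barrier functions \cite{MS2}, allows state-dependent gains \cite{COMA}, and axiomatizes scalar and vector comparison with locally Lipschitz comparison functions \cite{PP}. It is also known that a given $h$ can fail the test although the set is safe \cite{MC,LPE}. For polynomial data, invariance can instead be decided using higher Lie derivatives \cite{GS}. For the first-order scalar test without a regular value assumption, we know of no earlier result that goes past the Osgood threshold of \cite{KAC}, or that describes the range between this threshold and the boundary test.

Our proofs borrow several ideas. That smoothness limits how quickly a function can pass through critical values is the theme of quantitative Sard theorems; the gap sum in Example~\ref{ex:smooth} is the one studied by Bates and Norton \cite{BN}. The estimate we use to exploit this is Tarama's form \cite{Tarama,GG} of a lemma of Colombini, Jannelli and Spagnolo \cite{CJS}. Our counterexamples use cutoff functions in the manner of Whitney \cite{Whitney}, and growth enters through Nagumo's theorem.

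\subsection{Overview of Contributions}

\noindent\underline{Section \ref{sec:main}:} defines data of type $(r,\psi)$ and proves the two main theorems.
\begin{itemize}
\item Theorem~\ref{thm:inv} shows that the barrier inequality, imposed outside $\S$, implies invariance for all data of type $(r,\psi)$ exactly when $\mu$ is \emph{$(r,\psi)$-minimal}. This is a property of a scalar differential inequality.
\item Theorem~\ref{thm:char} characterizes the $(r,\psi)$-minimal functions explicitly, for every type and with no regularity assumption on $\mu$.
\end{itemize}
The examples include a linear system and a polynomial $h$ that pass the new test but fail the test of \cite{KAC} for every minimal function. They also show that the class of sound functions increases strictly with $r$ when $\psi\equiv0$.

\smallskip
\noindent\underline{Section \ref{sec:reg}:} turns from classes of data to a single barrier function.
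\begin{itemize}
\item Theorem~\ref{thm:conv} proves that the new test is equivalent to invariance if solutions are unique, the sets $\{-\delta\le h\le0\}$ are compact, and $h$ is $C^m$ with $-h$ comparable to $\dist(\cdot,\S)^m$ just outside $\S$. The equivalence fails for general $h$.
\item Theorem~\ref{thm:poly} finds all nonnegative $\mu$ that are sound for one given polynomial $h$ and all locally Lipschitz $f$, provided $\S$ is the closure of its interior.
\end{itemize}

\noindent\underline{Section \ref{sec:control}:} records the consequence for feedback control.

\smallskip
\noindent\underline{Section \ref{sec:concl}:} concludes.

\section{Minimal Barrier Functions of a Given Type}\label{sec:main}

Let $\D\subseteq\R^n$ be open, let $f:\D\to\R^n$ be continuous, and consider
\begin{equation}\label{eq:sys}
\dot x=f(x).
\end{equation}
Let $h:\D\to\R$ be $C^1$, with $\S=\{x\in\D:h(x)\ge0\}$ nonempty. We write $L_fh=\frac{\partial h}{\partial x}f$ and $\rho(x)=\dist(x,\S)$, and $\partial\S$ is the boundary relative to $\D$. The set $\S$ is \emph{positively invariant} if every solution that starts in $\S$ stays there as long as it exists. Uniqueness of solutions always means uniqueness forward in time. The Lebesgue measure of $E\subseteq\R$ is $|E|$, and $1/0=\infty$.

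A finite number $r>1$ is always written as $r=k+\alpha$, with $k\ge1$ an integer and $0<\alpha\le1$. A function has \emph{smoothness $r$} if it is $C^1$ (for $r=1$), locally $C^{k,\alpha}$ (for $1<r<\infty$), or $C^\infty$ (for $r=\infty$). A \emph{gauge} is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(s)=O(s)$ as $s\downarrow0$ that is either identically zero or positive on $(0,\infty)$.

\begin{definition}
Let $r\in[1,\infty]$ and let $\psi$ be a gauge. The pair $(f,h)$ is of \emph{type $(r,\psi)$} if:
\begin{enumerate}
\item $h$ has smoothness $r$, and $f$ is, respectively, continuous, locally $C^{k-1,\alpha}$, or $C^\infty$;
\item in case $\psi\not\equiv0$, solutions of \eqref{eq:sys} are unique, and each point of $\partial\S$ has a neighborhood $\mathcal N$ and a constant $c>0$ such that $-h(x)\ge\psi(c\rho(x))$ on $\mathcal N\setminus\S$.
\end{enumerate}
\end{definition}

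Every pair is of type $(1,0)$. Type $(2,0)$ means that $f$ and $\frac{\partial h}{\partial x}$ are locally Lipschitz. If solutions are unique and $0$ is a regular value of $h$, the pair is of type $(1,s)$. By the chain rule, for a pair of type $(r,\psi)$ the function $t\mapsto h(x(t))$ has smoothness $r$ along every solution.

A \emph{comparison function} is an arbitrary function $\mu:(-\infty,0)\to\R$. Put $\omega(u)=\max\{\mu(-u),0\}$ for $u>0$ and $\omega(u)=0$ for $u\le0$. Define the envelopes
\begin{equation}\label{eq:env}
\omega_1(u)=\lim_{\delta\downarrow0}\ \inf_{|z-u|<\delta}\omega(z),\qquad
\omega_q(u)=\inf_{z\in\R}\bigl\{\omega(z)+|u-z|^{1-1/q}\bigr\}\quad(1<q<\infty).
\end{equation}
They are lower semicontinuous and lie between $0$ and $\omega$, so we may set
\[
\Theta_q(b)=\int_0^b\frac{du}{\omega_q(u)}\in[0,\infty].
\]

Our basic comparison result bounds $\Theta_q(b)$ in terms of the time that a function of smoothness $q$ takes to climb from $0$ to $b$. It rests on the following known estimate.

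\begin{prop}[\cite{Tarama}; see {\cite[Thm A]{GG}}]\label{prop:tarama}
Let $l\ge1$ be an integer, $0<\alpha\le1$ and $p=l+\alpha$. Let $g\in C^{l,\alpha}[0,T]$ be real valued, and let $M$ be the $\alpha$-H\"older constant of $g^{(l)}$. Then $|g|^{1/p}$ is absolutely continuous, with total variation at most
$C_l\bigl(MT^p+\sum_{i=1}^lT^i\|g^{(i)}\|_\infty\bigr)^{1/p}$.
\end{prop}

\begin{prop}\label{prop:time}
Let $1\le q<\infty$ and let $v:[0,T]\to[0,b]$ have smoothness $q$, with $v(0)=0$, $v(T)=b>0$ and $\dot v\le\omega(v)$ on $(0,T]$. If $q=1$, then $\Theta_1(b)\le2T$. If $q=k+\alpha>1$ and $M$ is the $\alpha$-H\"older constant of $v^{(k)}$, then
\begin{equation}\label{eq:time}
\Theta_q(b)\le2T+C_q\bigl(M^{1/q}T+b^{1/q}\bigr),
\end{equation}
where $C_q$ depends only on $q$.
\end{prop}

\begin{proof}
Let $g=\dot v$. In each component of $\{t\in[0,T]:g(t)>0\}$, start at an interior point and move in both directions, making a cut whenever the ratio of the maximum to the minimum of $g$ since the last cut reaches $2$. The cuts can accumulate only at zeros of $g$. Thus $\{g>0\}$ is a countable union of compact intervals $J$ with disjoint interiors such that
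\[
\max_Jg\le2a_J,\qquad a_J:=\min_Jg>0.
\]
Equality holds except possibly for two intervals, those that contain $0$ or $T$.

Each level in $(0,b]$ is first reached at a time where $g\ge0$, and $v(\{g=0\})$ has measure zero. Hence the intervals $v(J)$ cover almost all of $[0,b]$. We have $|v(J)|\le2a_J|J|$, and $\omega\ge a_J$ in the interior of $v(J)$. Therefore $\omega_1\ge a_J$ there too, and $\Theta_1(b)\le\sum_J|v(J)|/a_J\le2T$.

Now let $q>1$ and $p=q-1$. Separating the points $z$ in the interior of $v(J)$ from the others in \eqref{eq:env} gives
\[
\omega_q(u)\ge\min\bigl\{a_J,\ \dist(u,\partial v(J))^{1-1/q}\bigr\},\qquad u\in v(J).
\]
The integral of $1/\omega_q$ over $v(J)$ is thus at most $2|J|+2q(|v(J)|/2)^{1/q}$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\Theta_q(b)\le2T+2q\sum_J(a_J|J|)^{1/q}\le2T+2q\,T^{1/q}\Bigl(\sum_Ja_J^{1/p}\Bigr)^{p/q}.
\end{equation}

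Put $B=b/T+MT^p$. We claim that $\sum_Ja_J^{1/p}\le CB^{1/p}$, where $C$ denotes constants that depend only on $q$. On $[0,1]$, the function $\xi\mapsto v(T\xi)$ and its first $k$ derivatives differ from those of its Taylor polynomial of degree $k$ by at most $MT^q$. That polynomial is bounded by $b+MT^q=TB$. Equivalence of norms on polynomials of degree at most $k$ then gives
\begin{equation}\label{eq:interp}
T^i\|g^{(i)}\|_\infty\le CB,\qquad0\le i\le k-1.
\end{equation}
In particular $a_J\le CB$, which takes care of the two exceptional intervals. On every other $J$ the oscillation of $g$ equals $a_J$. If $k=1$, this gives $a_J\le M|J|^p$, so these terms sum to at most $M^{1/p}T\le B^{1/p}$. If $k\ge2$, the oscillation of $|g|^{1/p}$ on $J$ is $(2^{1/p}-1)a_J^{1/p}$, and the claim follows from Proposition~\ref{prop:tarama} with $l=k-1$ and from \eqref{eq:interp}.

Inserting the claim into \eqref{eq:holder} gives $\Theta_q(b)\le2T+C(b+MT^q)^{1/q}$, which implies \eqref{eq:time}.
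\end{proof}

A minimal function in \cite{KAC} must exclude every way of leaving the origin in the negative direction. It is enough to exclude those that data of the given type can produce.

\begin{definition}
An \emph{$(r,\psi)$-escape} for $\mu$ is a function $v:[0,T]\to\R$ of smoothness $r$, with $T>0$ and $v(0)=0$, such that for some $c>0$ and all $t\in(0,T]$,
\[
v(t)>0,\qquad v(t)\ge\psi(ct),\qquad\dot v(t)\le\mu(-v(t)).
\]
The function $\mu$ is \emph{$(r,\psi)$-minimal} if it has no $(r,\psi)$-escape.
\end{definition}

\begin{definition}
For the system \eqref{eq:sys}, $h$ is an \emph{$(r,\psi)$-minimal barrier function} if $(f,h)$ is of type $(r,\psi)$ and some $(r,\psi)$-minimal function $\mu$ satisfies
\begin{equation}\label{eq:bar}
L_fh(x)\ge-\mu(h(x))\qquad\forall x\in\D\setminus\S .
\end{equation}
\end{definition}

Consider the derivatives of an escape at $0$, up to order $1$, $k$ or $\infty$ according to its smoothness. We call the escape \emph{flat} if they all vanish. Otherwise its \emph{order} is that of the first one that does not vanish.

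\begin{lemma}\label{lem:order}
If $\mu$ has an $(r,\psi)$-escape of order $j$, then
\begin{equation}\label{eq:F}
\psi(s)=O(s^j)\qquad\text{and}\qquad\liminf_{w\uparrow0}\frac{\mu(w)}{|w|^{1-1/j}}>0 .
\end{equation}
Conversely, if \eqref{eq:F} holds for an integer $j\ge1$, then for small $\eta,T>0$ the function $\eta t^j$ is an $(r,\psi)$-escape for every $r$.
\end{lemma}

\begin{proof}
An escape of order $j$ satisfies $v\sim at^j$ and $\dot v\sim jat^{j-1}$ with $a>0$. Thus $\dot v/v^{1-1/j}\to ja^{1/j}$ as $t\downarrow0$, and $v$ takes every small positive value at a small time. This gives \eqref{eq:F}. Conversely, $v=\eta t^j$ satisfies $\dot v=j\eta^{1/j}v^{1-1/j}$. Under \eqref{eq:F}, choose first $\eta$ and $T$, and then $c$, small enough.
\end{proof}

We also need Nagumo's theorem in the following form.

\begin{prop}[\cite{Nagumo,Aubin}]\label{prop:nagumo}
If solutions of \eqref{eq:sys} are unique and $\liminf_{t\downarrow0}\rho(x+tf(x))/t=0$ for every $x\in\S$, then $\S$ is positively invariant.
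\end{prop}

\begin{thm}\label{thm:inv}
Let $r\in[1,\infty]$ and let $\psi$ be a gauge. If $h$ is an $(r,\psi)$-minimal barrier function for \eqref{eq:sys}, then $\S$ is positively invariant. Conversely, if $\mu$ is not $(r,\psi)$-minimal, there is a pair of type $(r,\psi)$, with $n=1$ and $f\equiv1$, that satisfies \eqref{eq:bar} and for which $\S$ is not positively invariant.
\end{thm}

\begin{proof}
Let $(f,h)$ be of type $(r,\psi)$ and satisfy \eqref{eq:bar}, and suppose $\S$ is not positively invariant. We find an escape for $\mu$.

If $\psi\equiv0$, take a solution that starts in $\S$ and is later outside $\S$, and restart it at the last earlier time at which it lies in $\S$. Then $v(t)=-h(x(t))$ is an escape.

If $\psi\not\equiv0$, Proposition~\ref{prop:nagumo} gives $x_0\in\S$ and $c'>0$ with $\rho(x_0+tf(x_0))\ge2c't$ for small $t>0$. Then $x_0\in\partial\S$ and $h(x_0)=0$. The solution from $x_0$ is $x_0+tf(x_0)+o(t)$, so $\rho(x(t))\ge c't$ for small $t$. On a short interval $v(t)=-h(x(t))$ is therefore at least $\psi(cc't)$, and it is an escape.

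For the converse, let $v$ be an escape and take $f\equiv1$. If $v$ is flat, its extension by zero has smoothness $r$, and we take $h=-v$ on $\D=(-1,T)$. If $v$ has order $j$, take $h(x)=-\eta x^j$ on a small interval about $0$, with $\eta$ from Lemma~\ref{lem:order}. When $j$ is even, \eqref{eq:bar} also holds for $x<0$, since $L_fh>0$ and $\mu(h)>0$ there. In both cases the pair is of type $(r,\psi)$, \eqref{eq:bar} holds, and the solution $x(t)=t$ leaves $\S$.
\end{proof}

\subsection{Necessary and sufficient conditions for $(r,\psi)$-minimal functions}

By Theorem~\ref{thm:inv}, the $(r,\psi)$-minimal functions form the largest class that is sound for the type. We now identify them. Call $\psi$ \emph{$r$-flat} if, as $s\downarrow0$,
\[
\psi(s)=o(s)\ \ (r=1),\qquad\psi(s)=O(s^r)\ \ (1<r<\infty),\qquad\psi(s)=O(s^q)\text{ for all }q\ \ (r=\infty).
\]
The zero gauge is $r$-flat for every $r$. Put $Q_r=\{r\}$ if $r<\infty$, and $Q_\infty=\{2,3,4,\dots\}$.

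\begin{thm}\label{thm:char}
Let $r\in[1,\infty]$, let $\psi$ be a gauge, and let $\mu:(-\infty,0)\to\R$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\psi$ is $r$-flat, then $\mu$ is $(r,\psi)$-minimal if and only if at least one of the following holds:
\begin{enumerate}
\item[1)] $\mu$ takes a negative value in $(-\eps,0)$ for every $\eps>0$;
\item[2)] for every $\eps>0$ there is $q\in Q_r$ with $\Theta_q(\eps)=\infty$;
\item[3)] $\displaystyle\sup_{q\in Q_r}\ \limsup_{s\downarrow0}\frac{\Theta_q(\psi(s))}{s}=\infty$.
\end{enumerate}
\item[(b)] If $\psi$ is not $r$-flat, let $m$ be the largest integer with $\psi(s)=O(s^m)$. Then $\mu$ is $(r,\psi)$-minimal if and only if
\[
\liminf_{w\uparrow0}\frac{\mu(w)}{|w|^{1-1/m}}\le0 .
\]
\end{enumerate}
\end{thm}

The necessity in (a) requires the construction of a smooth escape, which we give first. For $j=0,1,2,\dots$ and $\delta\ge0$, let
\[
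E_j=\{u\in\R:\omega(u)\le2^{-j}\},\qquad E_j(\delta)=\{u\in\R:\dist(u,E_j)\le\delta\}.
\]
The sets $E_j$ decrease and contain $0$, and the sets $E_j(\delta)$ are closed. Put $\delta_{j,q}=2^{-jq/(q-1)}$ for $q>1$, and $\delta_{j,1}=0$. On $E_j(\delta_{j,q})$ we have $\omega_q\le2^{1-j}$. Summing a geometric series at each point and integrating gives
\begin{equation}\label{eq:layer}
\sum_{j\ge0}2^{j+1}\,\bigl|E_j(\delta_{j,q})\cap[0,b]\bigr|\le8\,\Theta_q(b),\qquad1\le q<\infty.
\end{equation}

\begin{lemma}\label{lem:build}
Let $0<\delta_{j+1}\le\delta_j/2$ for all $j\ge0$, and put
$P(b)=\sum_{j\ge0}2^{j+1}|E_j(\delta_j)\cap[0,b]|$.
If $P(\eps)<\infty$ for some $\eps>0$, there is a strictly increasing $C^1$ function $v:[0,T]\to[0,\eps]$, with $T>0$, $v(0)=0$ and $\dot v\le\omega(v)$, that reaches each level $b\in[0,v(T)]$ no later than time $P(b)$. This function has smoothness $q$ for every $q\in(1,\infty)$ such that $\inf_j\delta_j/\delta_{j,q}>0$.
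\end{lemma}

\begin{proof}
Decrease $\eps$ so that $\eps\le\delta_0/2$. Mollifying the indicator of $E_j(3\delta_j/4)$ gives a smooth $\chi_j:\R\to[0,1]$ that equals $1$ on $E_j(\delta_j/2)$, vanishes off $E_j(\delta_j)$, and satisfies $|\chi_j^{(i)}|\le C_i\delta_j^{-i}$. Then $\chi_0=1$ on $[0,\eps]$, and $\chi_j=1$ on $E_{j+1}(\delta_{j+1})$. On $[0,\eps]$ define
\[
\sigma=\sum_{j\ge0}2^{j+1}\chi_j\in[2,\infty],\qquad\gamma=1/\sigma .
\]

At a point that lies in every $E_j(\delta_j)$ we have $\sigma=\infty$. Since $\sigma$ is lower semicontinuous, $\gamma$ is continuous there, with value $0$. At any other point $u$, let $N$ be the largest $j$ with $u\in E_j(\delta_j)$. Only the terms with $j\le N$ are present near $u$, so $\sigma$ is smooth near $u$, with $2^N\le\sigma(u)\le2^{N+2}$ and $|\sigma^{(i)}(u)|\le C_i2^{N+2}\delta_N^{-i}$. Hence, with new constants,
\begin{equation}\label{eq:gamma}
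2^{-N-2}\le\gamma(u)\le2^{-N},\qquad|\gamma^{(i)}(u)|\le C_i2^{-N}\delta_N^{-i}.
\end{equation}
Moreover $\gamma\le\omega$. This is clear if $\omega(u)>1$. If $2^{-j-1}<\omega(u)\le2^{-j}$, then $\chi_j(u)=1$ and $\gamma(u)\le2^{-j-1}$. If $\omega(u)=0$, then $\gamma(u)=0$.

The function $\tau(b)=\int_0^b\sigma$ is at most $P(b)$, so it is finite, continuous and strictly increasing on $[0,\eps]$. Let $v=\tau^{-1}$ and $T=\tau(\eps)$. Since $\sigma$ is continuous as a map into $[2,\infty]$, the difference quotients of $\tau$ converge to $\sigma$ everywhere. Thus $\dot v=\gamma(v)$ everywhere, which proves the first assertion.

Now suppose $\delta_j\ge c\,\delta_{j,q}$ for all $j$, where $c>0$ and $q=k+\alpha$. Put $p=q-1$, $g=\dot v$ and $\lambda=g^{1/p}$. Where $g>0$, the function $g$ is smooth and $g^{(i)}=\bigl((\gamma\frac{d}{du})^i\gamma\bigr)(v)$. This is a sum of products of $i+1$ derivatives of $\gamma$ whose orders add up to $i$. By \eqref{eq:gamma},
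\begin{equation}\label{eq:gi}
|g^{(i)}|\le C_i2^{-N(i+1)}\delta_N^{-i}\le C_i'2^{-N(1-i/p)}\le C_i''\lambda^{p-i}\qquad\text{where }g>0 .
\end{equation}
The case $i=1$ shows that $\dot\lambda$ is bounded where $\lambda>0$. Since $\lambda$ is continuous, it is Lipschitz on $[0,T]$, with some constant $L>0$.

For $0\le i\le k-1$, let $g_i$ equal $g^{(i)}$ where $g>0$, and $0$ elsewhere. If $g(t_0)=0$, then $|g_i(t)|\le C|t-t_0|^{p-i}$. So $g_i$ is continuous at $t_0$, and for $i\le k-2$ it has derivative $0=g_{i+1}(t_0)$ there, because $p-i>1$. Hence $g\in C^{k-1}$ and $g^{(k-1)}=g_{k-1}$.

Finally take $t\ne t'$ with $\lambda(t)\ge\lambda(t')$. If $\lambda(t)\le2L|t-t'|$, then both $|g_{k-1}(t)|$ and $|g_{k-1}(t')|$ are at most $C|t-t'|^\alpha$. Otherwise $\lambda\ge L|t-t'|$ between $t$ and $t'$, and \eqref{eq:gi} gives $|g^{(k)}|\le C|t-t'|^{\alpha-1}$ there. In both cases $|g_{k-1}(t)-g_{k-1}(t')|\le C|t-t'|^\alpha$, so $v\in C^{k,\alpha}$.
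\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{Part (b).} By Taylor's theorem and the bound $v(t)\ge\psi(ct)$, a flat escape would force $\psi$ to be $r$-flat. So any escape has some order $j$, and \eqref{eq:F} holds. Then $j\le m$, and \eqref{eq:F} also holds with $m$ in place of $j$. Conversely, \eqref{eq:F} for $m$ yields an escape by Lemma~\ref{lem:order}.

\emph{Part (a), sufficiency.} Let $v:[0,T]\to\R$ be an escape. We show that all three cases fail. For $0<b\le v(T)$, let $t_b$ be the first time at which $v=b$. Then $\mu(-b)\ge\dot v(t_b)\ge0$, so Case 1 fails. Proposition~\ref{prop:time} applies on $[0,t_b]$ for every $q\in Q_r$. Taking $b=v(T)$ shows that Case 2 fails.

Case 3 fails trivially if $\psi\equiv0$. Otherwise take $b=\psi(s)$ with $s$ small, so that $t_b\le s/c$. If $r=1$, then $\Theta_1(b)\le2s/c$. If $1<r<\infty$, then $b^{1/r}=O(s)$, and \eqref{eq:time} gives $\Theta_r(b)=O(s)$.

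If $r=\infty$, then $b^{1/q}=o(s)$ for every $q$. For a flat escape, the constant $M=\max_{[0,t_b]}|v^{(q)}|$ in \eqref{eq:time} tends to $0$ with $s$. The upper limit in Case 3 is then at most $2/c$ for every $q$. For an escape of order $j$ we have $t_b=O(b^{1/j})=o(s)$, and the upper limit is $0$. So Case 3 fails.

\emph{Part (a), necessity.} Suppose all three cases fail. Then there are $\eps>0$ and $A<\infty$ such that $\omega(u)=\mu(-u)$ on $(0,\eps]$ and
\[
\Theta_q(\eps)<\infty,\qquad\limsup_{s\downarrow0}\Theta_q(\psi(s))/s<A\qquad\text{for all }q\in Q_r.
\]
It suffices to choose $(\delta_j)$ in Lemma~\ref{lem:build} so that $P(\eps)<\infty$, the resulting $v$ has smoothness $r$, and $P(\psi(s))\le Ks$ for some $K>0$ and all small $s$. Indeed, then $v(Ks)\ge\psi(s)$ for small $s$, so $v$ is an escape on a short interval.

If $1<r<\infty$, take $\delta_j=\delta_{j,r}$. All requirements follow from \eqref{eq:layer} and Lemma~\ref{lem:build}.

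If $r=1$, use $\psi(s)=o(s)$ to choose $s_j\in(0,1]$ with $\psi(s)\le4^{-j}s$ for $s\le s_j$. The sets $E_j(\delta)$ decrease to $E_j(0)$ as $\delta\downarrow0$. We can therefore choose $\delta_j>0$ successively, with $\delta_{j+1}\le\delta_j/2$ and
\[
\bigl|(E_j(\delta_j)\setminus E_j(0))\cap[0,\eps]\bigr|\le4^{-j}s_j .
\]
By \eqref{eq:layer}, $P(b)\le8\Theta_1(b)+\sum_j2^{j+1}\min\{b,4^{-j}s_j\}$ for $b\le\eps$, so $P(\eps)<\infty$. Since $\min\{\psi(s),4^{-j}s_j\}\le4^{-j}s$ for all $s$, we get $P(\psi(s))\le(8A+4)s$ for small $s$.

If $r=\infty$, choose $s_2>s_3>\cdots$ tending to $0$, with $\psi(s_2)\le\eps$ and $\Theta_q(\psi(s))\le As$ for $s\le s_q$. By \eqref{eq:layer} there are integers $0=j_2<j_3<\cdots$ with
\[
\sum_{j\ge j_q}2^{j+1}\bigl|E_j(\delta_{j,q})\cap[0,\eps]\bigr|\le2^{-q}s_q\qquad(q\ge3).
\]
Let $q(j)=q$ for $j_q\le j<j_{q+1}$, and set
\[
\delta_j=2^{-j}\min_{0\le i\le j}2^{-i/(q(i)-1)} .
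\]
Then $\delta_{j+1}\le\delta_j/2$ and $\delta_j\le\delta_{j,q(j)}$. Treating $i<j_q$ and $i\ge j_q$ separately also gives $\delta_j\ge2^{-j_q}\delta_{j,q}$ for every integer $q\ge2$. Split the sum defining $P$ at $j_{q+1}$ and use that $\delta_{j,q}$ is nondecreasing in $q$. For $b\le\eps$ this gives
\[
P(b)\le8\Theta_q(b)+\sum_{q'>q}2^{-q'}s_{q'}\le8\Theta_q(b)+s_{q+1}.
\]
Thus $P(\eps)<\infty$, and $v$ is $C^\infty$ by Lemma~\ref{lem:build}. For $0<s\le s_2$, choosing $q$ with $s_{q+1}<s\le s_q$ gives $P(\psi(s))\le(8A+1)s$.
\end{proof}

In Case 2, a smooth function has to slow down so often that it cannot leave $0$ at all. In Case 3 it may leave, but so slowly that the corresponding trajectory would be tangent to $\S$, and tangency everywhere is enough for Nagumo's theorem. For power gauges this gives a simple rule.

\begin{corollary}\label{cor:power}
Let $\ell\ge1$ be real. If $\limsup_{w\uparrow0}\mu(w)/|w|^{1-1/\ell}\le0$, then $\mu$ is $(1,s^\ell)$-minimal. No function $a|w|^{1-1/\ell}$ with $a>0$ is $(1,s^\ell)$-minimal.
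\end{corollary}

\begin{proof}
For $\ell=1$ the first statement follows from Theorem~\ref{thm:char}(b). For $\ell>1$ and any $\eta>0$, we have $\omega_1(u)\le\eta u^{1-1/\ell}$ for small $u>0$. Thus $\Theta_1(s^\ell)\ge\ell s/\eta$ for small $s$, and Case 3 holds. For the second statement, $(at/\ell)^\ell$ is an escape.
\end{proof}

A real analytic $h$ satisfies the \L ojasiewicz inequality $|h|\ge c\dist(\cdot,h^{-1}(0))^\ell$ near each of its zeros, for some $c>0$ and $\ell\ge1$ \cite{Loj}. Consequently, for every analytic $h$ with $\partial\S$ compact there is an exponent $\beta<1$ such that $L_fh\ge-C|h|^\beta$ outside $\S$ implies invariance, for every constant $C$ and every system with unique solutions.

\subsection{Examples}

We first locate the standard counterexample within the new scale.

\begin{example}
In \cite[Example 1]{KAC}, $f\equiv-1$, $h(x)=x^3$ and $\mu(w)=3|w|^{2/3}$, and $\S$ is not invariant. This pair is of type $(\infty,s^3)$, and $\mu$ lies exactly on the threshold in Theorem~\ref{thm:char}(b). For every pair of this type, \eqref{eq:bar} implies invariance as soon as $\mu(w_i)=o(|w_i|^{2/3})$ along a single sequence $w_i\uparrow0$.
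\end{example}

The next example shows that the gain is already present for linear dynamics and polynomial barrier functions.

\begin{example}\label{ex:poly}
Let $f(x)=(x_2,-x_1)$ and $h(x)=-(x_1^4+x_2^6)$ on $\R^2$, so that $\S=\{0\}$. Since $-h\ge\|x\|^6/4$ for $\|x\|\le1$, the pair is of type $(1,s^6)$. From $|x_1|\le|h|^{1/4}$ and $|x_2|\le|h|^{1/6}$ we get
\[
-L_fh=4x_1^3x_2-6x_1x_2^5\le4|h|^{11/12}+6|h|^{13/12}.
\]
As $11/12>5/6$, Corollary~\ref{cor:power} shows that $h$ is a $(1,s^6)$-minimal barrier function.

On the curve $x=(s^3,s^2)$ we have $-h=2s^{12}$ and $-L_fh=4s^{11}-6s^{13}$. Any $\mu$ that satisfies \eqref{eq:bar} therefore obeys $\mu(w)\ge c|w|^{11/12}$ near $0$ and violates Osgood's condition. So $h$ is not a minimal barrier function in the sense of \cite{KAC}. Multiplying $\mu(h(x))$ by a locally bounded nonnegative gain does not change this. The boundary test does not apply either, since the gradient of $h$ vanishes on $\S$.
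\end{example}

Smoothness alone also enlarges the class, at every value of $r$.

\begin{example}\label{ex:smooth}
Fix $r_0\in(1,\infty)$ and $0<\beta<1-1/r_0$. Let $d(u)$ be the distance from $u$ to $\{0\}\cup\{i^{1-r_0}:i=1,2,\dots\}$, and let $\mu(w)=d(-w)^\beta$. For $u\in[0,1]$ and $1\le q<\infty$,
\[
(d(u)/2)^{e}\le\omega_q(u)\le d(u)^{e},\qquad e=\max\{\beta,1-1/q\}.
\]
For $q=1$ this holds because $\omega_1=\omega$. For $q>1$, the upper bound follows by taking for $z$ in \eqref{eq:env} either $u$ or a nearest zero of $d$. The lower bound follows by distinguishing whether $|z-u|\le d(u)/2$.

The $i$th gap between zeros of $d$ has length comparable to $i^{-r_0}$. Hence $\Theta_q(\eps)$, for $0<\eps\le1$, is finite exactly when $\sum_ii^{-r_0(1-e)}<\infty$, that is, when $q<r_0$. By Theorem~\ref{thm:char}, the continuous function $\mu$ is $(r,0)$-minimal if and only if $r\ge r_0$. With $r_0=2$, it is sound whenever $f$ and $\frac{\partial h}{\partial x}$ are locally Lipschitz, although it is not a minimal function in the sense of \cite{KAC}.
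\end{example}

\subsection{Comparing to Classical Minimal Functions}

Let $\mu$ be continuous on $\R$ and take the type $(1,0)$. Then $\omega_1=\omega$ on $(0,\infty)$ and Case 3 never occurs. Theorem~\ref{thm:char} says that $\mu$ is $(1,0)$-minimal exactly when it takes negative values arbitrarily close to $0$ on the left, or is nonnegative there and satisfies Osgood's condition. These two alternatives together are equivalent to the four cases of \cite[Thm 2]{KAC}, so Theorem~\ref{thm:inv} contains \cite[Thm 1]{KAC}. At the other end, for the type $(1,s)$ the condition is just $\liminf_{w\uparrow0}\mu(w)\le0$, which is the counterpart of the boundary test.

The gain from smoothness alone is confined to nonmonotone comparison functions. If $\omega$ is nondecreasing, then $\min\{\omega(u/2),(u/2)^{1-1/q}\}\le\omega_q(u)\le\omega(u)$ for $u>0$, and Case 2 is Osgood's condition for every $r$. For nonnegative $\mu$ of this kind, Osgood's condition thus remains necessary even for $C^\infty$ data, unless a growth bound is available.

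\section{Discussion on Regularity}\label{sec:reg}

The results so far are optimal over a class of data. For a single $h$, one may ask whether invariance implies that the test is passed. In \cite[Cor.~2]{KAC} this is shown for classical minimal functions when $f$ is locally Lipschitz, $h$ is $C^2$, $0$ is a regular value, and the sets $\{|h|\le\delta\}$ are compact. Those hypotheses imply the ones below with $m=1$. With the larger class of comparison functions, the equivalence extends to every order of vanishing and to continuous $f$ with unique solutions.

\begin{thm}\label{thm:conv}
Assume that solutions of \eqref{eq:sys} are unique, that $h$ is $C^m$ for an integer $m\ge1$, and that $\Lambda_\delta=\{x\in\D:-\delta\le h(x)\le0\}$ is compact for all $\delta\ge0$. Assume also that for some $\delta,c_1,c_2>0$,
\begin{equation}\label{eq:pure}
c_1\rho(x)^m\le-h(x)\le c_2\rho(x)^m\qquad\forall x\in\Lambda_\delta .
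\end{equation}
Then $\S$ is positively invariant if and only if $h$ is a $(1,s^m)$-minimal barrier function. In that case \eqref{eq:bar} holds with some $\mu\ge0$ such that $\mu(w)=o(|w|^{1-1/m})$.
\end{thm}

\begin{proof}
The pair is of type $(1,s^m)$, and Theorem~\ref{thm:inv} gives one direction. Suppose $\S$ is positively invariant, and put
\[
\mu(w)=\max\bigl(\{0\}\cup\{-L_fh(x):h(x)=w\}\bigr),\qquad w<0 .
\]
This is finite by compactness and satisfies \eqref{eq:bar}. By Corollary~\ref{cor:power} it remains to show that $\mu(w)=o(|w|^{1-1/m})$.

If this fails, \eqref{eq:pure} and compactness give $\eta>0$ and points $x_i\notin\S$ with $x_i\to x_*$, $h(x_*)=0$ and
\[
L_fh(x_i)\le-\eta\rho_i^{m-1},\qquad\rho_i:=\rho(x_i)\to0 .
\]
Near $x_*$ we have $c_1\rho^m\le\max\{-h,0\}\le c_2\rho^m$. Define
\[
z_i(\xi)=x_i+\rho_i\xi f(x_i),\qquad H_i(\xi)=\rho_i^{-m}h(z_i(\xi)).
\]
On each bounded interval these are defined for large $i$, and $H_i^{(m)}$ converges uniformly to a constant because $h$ is $C^m$. Choose $\xi_1>0$ with $\xi_1\sup_i\|f(x_i)\|<1$. On $[0,\xi_1]$ we have $0<\rho(z_i)\le2\rho_i$, so $|H_i|\le2^mc_2$ there for large $i$. Hence the Taylor coefficients of $H_i$ at $0$, up to order $m$, are bounded. Along a subsequence, $H_i$ converges locally uniformly to a polynomial $H$ of degree at most $m$, and $H_i'(0)\to H'(0)$. In particular,
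\begin{equation}\label{eq:H}
H(0)\le-c_1,\qquad H'(0)\le-\eta .
\end{equation}

For large $i$, let $y_i$ be a point of $\S$ nearest to $x_i$. Since $f$ is bounded near $x_*$, the solutions from the points $y_i$ exist on a common time interval, and they stay in $\S$. For fixed $\xi\ge0$, continuity of $f$ shows that the solution from $y_i$ equals $y_i+\rho_i\xi f(x_i)+o(\rho_i)$ at time $\rho_i\xi$. Thus $\rho(z_i(\xi))\le\rho_i+o(\rho_i)$, and so $H\ge-c_2$ on $[0,\infty)$.

If $H$ has no positive zero, it is bounded on $[0,\infty)$ and hence constant, contrary to \eqref{eq:H}. Otherwise let $\xi_0$ be its first positive zero. The lower bound on $\max\{-h,0\}$ gives $\rho(z_i(\xi_0))=o(\rho_i)$. Since $\rho$ is $1$-Lipschitz, the upper bound then gives
\[
0\le-H(\xi)\le c_2\|f(x_*)\|^m(\xi_0-\xi)^m,\qquad0\le\xi\le\xi_0 .
\]
As $\deg H\le m$, it follows that $H(\xi)=-a(\xi_0-\xi)^m$ with $a>0$. Then $H'(0)>0$, again contrary to \eqref{eq:H}.
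\end{proof}

Classical minimal functions would not suffice in Theorem~\ref{thm:conv}, for any $m$.

\begin{example}
On $\R^2$ let $f(x)=(-x_2,x_1)$ and $y=\|x\|^2-1$, and let $\vartheta$ be the polar angle. Take a smooth $\chi:\R\to[0,1]$ supported in $[1/2,4]$ and equal to $1$ on $[1,2]$, and set
\[
h=-y^m-\sum_{i\ge i_0}2^{-i(m+1/2)}\chi(2^iy)\sin(2^i\vartheta).
\]
The $i$th term has $C^m$ norm $O(2^{-i/2})$, and for large $i_0$ the sum is at most $|y|^m/2$ in absolute value. So Theorem~\ref{thm:conv} applies, and $\S$, which is the unit disc or the unit circle, is invariant. For $\vartheta=0$ and small $y>0$ we have $h=-y^m$ and $-L_fh\ge(y/2)^{m-1/2}$. Hence \eqref{eq:bar} forces $\mu(w)\ge c|w|^{1-1/(2m)}$ near $0$, which violates Osgood's condition.
\end{example}

The hypothesis \eqref{eq:pure} cannot simply be dropped.

\begin{example}\label{ex:limit}
Let $f(x)=(x_2,-x_1)$ and $h(x)=-(x_1^2+x_2^4)$, so that $\S=\{0\}$ is invariant. On the curve $x=(s^2,s)$, \eqref{eq:bar} forces $\mu(w)\ge c|w|^{3/4}$ near $0$, for some $c>0$. Near the origin, the constant field $(0,c/4)$ satisfies \eqref{eq:bar} with the same $h$ and $\mu$, and it leaves $\S$. So no comparison function distinguishes the two systems near $\S$.
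\end{example}

A second question about a single $h$ is which comparison functions are sound for it. We answer it for polynomials when $\S$ is the closure of its interior. Only the order of vanishing at generic boundary points then matters.

Let $h$ be a polynomial on $\D=\R^n$ such that $\S$ is the closure of its interior and $\emptyset\ne\S\ne\R^n$. Write $h=a\prod_ih_i^{m_i}$ with pairwise nonproportional irreducible real polynomials $h_i$. Let $Z$ be the set where the square-free polynomial $\prod_ih_i$ and its gradient both vanish. Then $Z$ is an algebraic set of dimension at most $n-2$, and hence a finite union of smooth manifolds of dimension at most $n-2$ \cite{BCR}. Since $\partial\S$ separates two nonempty open sets, it has positive $(n-1)$-dimensional measure and is not contained in $Z$. Let $m(h)$ be the largest $m_i$ such that $h_i$ vanishes somewhere on $\partial\S\setminus Z$.

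\begin{thm}\label{thm:poly}
Let $h$ be a polynomial as above and let $\mu\ge0$. Then \eqref{eq:bar} implies positive invariance of $\S$ for every locally Lipschitz $f:\R^n\to\R^n$ if and only if
\begin{equation}\label{eq:polycond}
\liminf_{w\uparrow0}\frac{\mu(w)}{|w|^{1-1/m(h)}}=0 .
\end{equation}
\end{thm}

\begin{proof}
At a point of $\partial\S\setminus Z$ exactly one factor $h_i$ vanishes, and its gradient does not. Since $h$ takes both signs nearby, $j=m_i$ is odd. So locally $h=-y^j$, where $y$ is smooth with $\nabla y\ne0$ and $j\le m(h)$. In this neighborhood $\S=\{y\le0\}$, and \eqref{eq:bar} reads
\begin{equation}\label{eq:local}
j\,L_fy\le\mu(h)/|h|^{1-1/j}\qquad\text{where }y>0 .
\end{equation}

Assume \eqref{eq:polycond} and \eqref{eq:bar}. There are levels $w_l\uparrow0$ with $\mu(w_l)/|w_l|^{1-1/j}\to0$. Each point of $\{y=0\}$ is a limit of points on these levels, so \eqref{eq:local} gives $L_fy\le0$ on $\{y=0\}$. By Proposition~\ref{prop:nagumo}, applied in the neighborhood, no solution leaves $\S$ there. Hence a solution that starts in $\S$ and avoids $Z$ stays in $\S$.

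Now let $x:[0,T]\to\R^n$ be any solution with $x(0)\in\S$. Solutions that start near $x(0)$ exist on $[0,T]$ and stay in a fixed compact set. Let $\varphi$ be the flow of a globally Lipschitz field that agrees with $f$ on that set. The nearby initial points whose solutions meet $Z$ by time $T$ lie in $\varphi([-T,0]\times Z)$. This is a locally Lipschitz image of a set of dimension at most $n-1$, so it has measure zero. Therefore $x(0)$ is a limit of interior points of $\S$ whose solutions avoid $Z$ and stay in $\S$ on $[0,T]$. Continuous dependence on initial conditions gives $x([0,T])\subseteq\S$.

If \eqref{eq:polycond} fails, choose $x_0\in\partial\S\setminus Z$ with $j=m(h)$. Let $f=\eta\chi\nabla y$, where $\chi\ge0$ is a smooth cutoff with small support and $\chi(x_0)=1$. For small $\eta>0$, \eqref{eq:local} holds on the support of $\chi$. Elsewhere \eqref{eq:bar} holds because $\mu\ge0$. The solution from $x_0$ leaves $\S$.
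\end{proof}

If $h$ is also square-free, then $m(h)=1$. Every $\mu\ge0$ that tends to $0$ at $0$ is then sound for locally Lipschitz $f$, even if $\partial\S$ has corners or cusps.

\section{Control Barrier Functions of a Given Type}\label{sec:control}

Consider $\dot x=f(x)+G(x)\nu$ with input constraint $\nu\in U(x)$. For $x\notin\S$, define the set of admissible inputs
\[
K(x)=\{\nu\in U(x):L_fh(x)+L_Gh(x)\nu\ge-\mu(h(x))\},
\]
and let $K(x)=U(x)$ on $\S$. Applying Theorem~\ref{thm:inv} to the closed loop gives the following.

\begin{corollary}
Let $\mu$ be $(r,\psi)$-minimal, and let $\kappa$ be a feedback with $\kappa(x)\in K(x)$ for all $x\in\D$. If $(f+G\kappa,h)$ is of type $(r,\psi)$, then $\S$ is positively invariant for the closed loop.
\end{corollary}

The larger class can decide whether the constraint is feasible at all.

\begin{example}
In Example~\ref{ex:poly}, add an input $\nu$ with $|\nu|\le\|x\|$ to the second equation. On the curve $x=(s^3,s^2)$ every such input gives $-\dot h=4s^{11}+O(s^{12})$. So for every classical minimal function, $K(x)$ is empty at some point. In contrast, $\mu(w)=4|w|^{11/12}+6|w|+12|w|^{13/12}$ is $(1,s^6)$-minimal and gives $K(x)=U(x)$ everywhere. It certifies every locally Lipschitz feedback that respects the input bound.
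\end{example}

\section{Conclusion}\label{sec:concl}

For each type $(r,\psi)$, we have determined exactly which comparison functions make the barrier inequality outside $\S$ a sound test for invariance. The Osgood-type criterion of \cite{KAC} and the boundary test for regular values are two cases of this characterization. Under uniqueness and compactness assumptions, the test is also necessary for $C^m$ barrier functions that vanish to exact order $m$. Example~\ref{ex:limit} shows that it is not necessary for all $h$. Determining the sound comparison functions for an individual $h$ outside the setting of Theorem~\ref{thm:poly} is left open.

\end{document}
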